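# Unbiased Underdamped Langevin Estimation with Common Noise Can Fail at Every Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the doubly randomized estimator of Ruzayqat, Chada and Jasra, which couples Euler discretizations of underdamped Langevin dynamics through common noise and a reflection maximal coupling. For every $d\ge4$ and $0<a<d/3-1$ we construct one smooth target on $\mathbb R^d$, with density ratio to a Gaussian arbitrarily close to one, on which the expected meeting time at step size $\Delta$ is at least of order $\Delta^{-a}$ at *every* friction. For bounded continuous functions of the position with no non-zero period, the single-level variance obeys the same bound. The randomized estimator is then not integrable, whatever the level distribution, the vanishing position noise and the fixed burn-in. For explicit strongly log-concave targets in any dimension, with Hessian between $(1-\delta)I$ and $(1+\delta)I$, $\delta\le1/2$, these conclusions hold for any $0<a<d$ when the friction is at most $c\delta$, where $c$ depends only on $a/d$. The friction scale $\delta$ is sharp, and $d$ is the exponent attained with independent noise.

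**Key words:** underdamped Langevin dynamics, unbiased estimation, meeting times, lower bounds, moment Lyapunov exponents.

## 1 Introduction

We consider the estimation of expectations under a density proportional to $e^{-U}$ on $\mathbb R^d$. A discretized Langevin chain has two biases, one from its finite length and one from its step size. Ruzayqat, Chada and Jasra [19] address both. At each step size they run two underdamped Langevin chains until they meet, following [11, 15], and they then randomize the step size as in [13]. The chains share their noise, apart from a maximal coupling attempted at the end of some unit time intervals. The estimator is shown to be unbiased with finite variance under assumptions on the coupled chains. One of these, (A2) in [19], asks for geometric tails of the meeting time uniformly in the step size.

One would like to replace such assumptions by conditions on $U$, perhaps with a rule for choosing the friction. There are reasons to expect this. The experiments in [19] succeed at large friction, though failures are reported at small friction. If $m_0I\preceq\nabla^2U\preceq m_1I$ with $m_0>0$, common noise contracts whenever the friction exceeds $\sqrt{m_1}-\sqrt{m_0}$ [17]. A later estimator based on common noise has finite variance under strong convexity and large friction [8]. Common noise also synchronizes many non-convex gradient systems [10]. We show that, beyond convex potentials, even closeness to a Gaussian and a free choice of friction are not enough.

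The closest lower bounds known to us are those of Bou-Rabee, Cox and Schieven [5]. They concern Markovian couplings for quadratic potentials, and show that iterated one-step maximal couplings can lose a factor $1/\Delta$ in the probability of not meeting. For non-linear forces, Baxendale [1], building on [2], proves that a quartic oscillator has a positive Lyapunov exponent at small friction. Without inertia, isotropic Brownian flows of gradient type are unstable above dimension four [16], and reflected Brownian motions with common noise need not converge in dimension three [7]. The sign of a Lyapunov exponent does not give our bounds. We need negative moments of prescribed order for the derivative flow, over prescribed ranges of friction.

### 1.1 Contributions

1. For $d\ge4$, one near-Gaussian target gives meeting times of order at least $\Delta^{-a}$ at all frictions, for any prescribed $a<d/3-1$.
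2. For strongly log-concave targets with Hessian eigenvalues in $[1-\delta,1+\delta]$, the exponent can be arbitrarily close to $d$ when the friction is at most a small multiple of $\delta$. Upper bounds show that friction $2\delta$ removes the obstruction and that independent noise attains the exponent $d$.
3. In both cases, for bounded continuous aperiodic test functions, the randomized estimator has no finite absolute mean. Changing the coupling between levels cannot repair this.

### 1.2 Outline

Section 2 describes the estimator. Section 3 states the results, and Section 4 lists what remains open. The appendix contains the proofs.

## 2 Approach

### 2.1 Notations

States are $z=(x,v)\in\mathbb R^{2d}$, and $\Delta_l=2^{-l}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum or operator norm. Positive constants $c,C$ may change between lines. They never depend on $l$ or on time, but may depend on the other parameters unless we say otherwise.

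### 2.2 Framework

For a friction $\kappa>0$, the dynamics

$$
dX_t=V_t\,dt,\qquad dV_t=-\big(\nabla U(X_t)+\kappa V_t\big)dt+\sqrt{2\kappa}\,dB_t \tag{1}
$$

preserve $\pi\propto e^{-U(x)-|v|^2/2}$. Let $P_t$ be their semigroup and $J_t(z)$ the derivative of the solution with respect to its initial point $z$. One Euler step at level $l$ is $z\mapsto F_l(z)+S_l\xi$, where $\xi\sim\mathcal N(0,I_{2d})$ and

$$
F_l(x,v)=\big(x+\Delta_lv,\ v-\Delta_l(\nabla U(x)+\kappa v)\big),\qquad
S_l=\sqrt{\Delta_l}\,\mathrm{diag}(\sigma_lI,\sqrt{2\kappa}\,I).
$$

Here $\sigma_l$ is the auxiliary position noise of [19]. The kernel $K_l$ consists of $2^l$ such steps.

### 2.3 Method

Fix $\alpha\in(0,1)$. With probability $\alpha$, the coupled kernel $\check K_l$ gives two chains the same noise in all $2^l$ steps. Otherwise it does so in all but the last step, where it uses the reflection maximal coupling [6, 15].

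To describe that step, let $y,\tilde y$ be the current states, and set $h=F_l(\tilde y)-F_l(y)$, $\varrho=|S_l^{-1}h|$ and $e=S_l^{-1}h/\varrho$. The first chain moves to $F_l(y)+S_l\xi$. The second joins it with probability $1\wedge\exp(\varrho\,e\cdot\xi-\varrho^2/2)$, and otherwise moves to $F_l(\tilde y)+S_l(\xi-2(e\cdot\xi)e)$. Equal states remain equal.

Draw $(Z_{-1},\tilde Z_0)$ from a coupling of an initial law $\nu_l$ with itself, draw $Z_0\sim K_l(Z_{-1},\cdot)$, and evolve $(Z_j,\tilde Z_j)$ by $\check K_l$. Let $\tau_l=\inf\{j\ge1:Z_j=\tilde Z_j\}$. For integers $0\le k\le m$, the single-level estimator is

$$
\hat\pi_l=\frac1{m-k+1}\sum_{j=k}^m\varphi(X_j)+\sum_{j=k+1}^{\tau_l-1}\Big(1\wedge\frac{j-k}{m-k+1}\Big)\big(\varphi(X_j)-\varphi(\tilde X_j)\big).
$$

Its mean is $\pi_l(\varphi)$, where $\pi_l$ is invariant for $K_l$. Put $\xi_{l_*}=\hat\pi_{l_*}$ and $\xi_l=\hat\pi_l-\hat\pi_{l-1}$ for $l>l_*$. We allow any coupling of the two terms in $\xi_l$, including the four-chain coupling of [19]. With $L$ drawn independently from a positive mass function $\mathbb P_L$ on $\{l_*,l_*+1,\dots\}$, the final estimator is

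$$
\hat\pi=\xi_L/\mathbb P_L(L).
$$

## 3 Theoretical Properties

### 3.1 Assumptions

**(H1)** $U(x)=\frac12x\cdot Dx+W(x)$, where $D$ is diagonal with entries in $(0,1]$ and $W$ is a real trigonometric polynomial with arbitrary real frequencies.

**(H2)** $\sigma_l>0$ and $\sigma_l\to0$. Each moment of $\nu_l$ is bounded in $l$. The parameters $\alpha,k,m$ do not depend on $l$, and $l_*$ is large enough for Lemma A.1 to apply.

**(H3)** $\varphi:\mathbb R^d\to\mathbb R$ is bounded and continuous, and there is no $h\ne0$ with $\varphi(\cdot+h)=\varphi$.

### 3.2 Discussion of Assumptions

Assumption (H1) describes the class containing our examples. Such potentials are analytic, with bounded derivatives of every order at least two. Their Euler chains are geometrically ergodic uniformly in the level (Lemma A.1), so the ergodicity assumption (A1) of [19] holds.

Assumption (H2) allows any rate of decay of $\sigma_l$. An example for (H3) is the bounded Lipschitz function $\sum_i\arctan x_i$. Functions that ignore a coordinate are excluded.

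### 3.3 Main Results and Implications

We say that $(U,\kappa)$ has *obstruction exponent* $a>0$ if, for every choice satisfying (H2) and (H3), there is $c>0$ such that for all large $l$,

$$
\mathbb P\big(\tau_l>c\Delta_l^{-a}\big)\ge c
\qquad\text{and}\qquad
\mathbb E|\hat\pi_l|\ge c\Delta_l^{-a/2}. \tag{2}
$$

Since $|\mathbb E\hat\pi_l|\le\|\varphi\|$, both $\mathbb E\tau_l$ and $\operatorname{Var}\hat\pi_l$ are then at least of order $\Delta_l^{-a}$.

**Theorem 3.1.** *Let $d\ge4$, $0<a<d/3-1$ and $\eta>0$. There is a potential $U$ satisfying (H1), with $\|W\|\le\eta$, such that $(U,\kappa)$ has obstruction exponent $a$ for every $\kappa>0$.*

For the second result, let

$$
U_\delta(x)=\sum_{i=1}^d\Big(\frac{x_i^2}2+\delta\cos x_i\Big),\qquad 0<\delta\le\tfrac12,
$$

so that $(1-\delta)I\preceq\nabla^2U_\delta\preceq(1+\delta)I$.

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, with the following property. For all $d\ge1$, $\delta\in(0,1/2]$ and $0<\kappa\le c_\gamma\delta$, the pair $(U_\delta,\kappa)$ has obstruction exponent $\gamma d$.*

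**Corollary 3.1.** *In the setting of either theorem, under (H2) and (H3), $\mathbb E|\hat\pi|=\infty$ for every positive $\mathbb P_L$ and every coupling between levels. If $\mathbb P_L$ instead has support $\{l_*,\dots,l_{\max}\}$, then $\operatorname{Var}\hat\pi\ge c\Delta_{l_{\max}}^{-a}$ for large $l_{\max}$, where $a$ is the obstruction exponent.*

Indeed, $\mathbb E|\hat\pi|=\sum_l\mathbb E|\xi_l|$. Since $\mathbb E|\hat\pi_l|\le\mathbb E|\hat\pi_{l-1}|+\mathbb E|\xi_l|$, this sum dominates $\mathbb E|\hat\pi_l|$ for each $l$ in the support of $\mathbb P_L$. Now apply (2), noting that the truncated estimator has mean $\pi_{l_{\max}}(\varphi)$.

The next bounds show how close Theorem 3.2 is to two natural limits.

**Proposition 3.1.** *Assume (H1) and (H2).*

1. *Suppose that $\sigma_l\ge\Delta_l$, and that the common noise in $\check K_l$ is replaced by independent noise until the chains meet, with the maximal coupling unchanged. Then $\mathbb E\tau_l\le C(\sigma_l\Delta_l)^{-d}$ for large $l$, at every friction.*
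2. *For the original kernel with $U=U_\delta$ and $\kappa\ge2\delta$, one has $\mathbb E\tau_l\le C\log(1/(\sigma_l\Delta_l))$ for large $l$. Moreover, $\sup_l\mathbb E|\hat\pi_l|<\infty$ for bounded Lipschitz $\varphi$.*

With $\sigma_l=1/l$, part 1 gives the exponent $d$ up to logarithms. Thus, on strongly log-concave targets, sharing the noise may improve this exponent by an arbitrarily small amount at best. Part 2 shows that the friction range in Theorem 3.2 is sharp up to the constant $c_\gamma$.

**Remark 3.1.** These results do not contradict [19, Proposition 3.1], because its assumption (A2) fails in our examples. They show that its conclusion does not follow from smoothness and uniform ergodicity, even when the friction is tuned to the target.

**Remark 3.2.** In practice the levels are truncated. If $\Delta_{l_{\max}}$ is of order $\epsilon$, then in our examples a mean square error of $\epsilon^2$ requires at least $c\epsilon^{-2-a}$ independent replicates. The exponent $a$ grows linearly with the dimension.

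## 4 Conclusion

The estimator of [19] can fail at every friction on a target whose individual Euler chains are uniformly geometrically ergodic. On strongly log-concave targets it can fail up to the order of the contraction threshold, with an exponent arbitrarily close to that of independent chains.

We have not determined the best exponent or the least dimension in Theorem 3.1. The constant $c_\gamma$ comes from compactness and is not explicit. We also prove no upper bound for the common-noise kernel at low friction, since Proposition 3.1(1) concerns a different coupling.

## Appendix A: Proofs

Section A.2 derives (2) from the decay of a negative moment of $J_t$. Sections A.3 and A.4 prove that decay at low and at high friction. Throughout, $l$ is sufficiently large.

### A.1 Preliminaries

Let $\mathcal F_j$ be the history of the coupled chain and $u_j=\tilde Z_j-Z_j$. Then

$$
u_j=R_jA_ju_{j-1}. \tag{3}
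$$

Here $A_j$ is a product of $2^l$ matrices $I+\Delta_l\left(\begin{smallmatrix}0&I\\-H&-\kappa I\end{smallmatrix}\right)$, each $H$ being the average of $\nabla^2U$ between the two current positions. The scalar $R_j$ equals $1$ under common noise, $0$ on meeting, and $1-2e\cdot\xi/\varrho$ on reflection. There is a deterministic $\Lambda\ge1$ with $\|A_j^{\pm1}\|,\|J_1^{\pm1}\|\le\Lambda$.

Reflection requires $e\cdot\xi<\varrho/2$, so $R_j\ge0$. Both marginal noises are centered, so $R_j$ has mean one given everything before the last step. The maximal coupling succeeds with probability $\mathbb P(|\mathcal N(0,1)|>\varrho/2)$, and $\varrho\ge c|u_{j-1}|/\sqrt{\Delta_l}$. Hence, for all $\vartheta,q>0$,

$$
\mathbb P(|R_j-1|>\vartheta\mid\mathcal F_{j-1})\le C_{\vartheta,q}\,\Delta_l^{q/2}|u_{j-1}|^{-q}. \tag{4}
$$

We use the standard convergence of Euler schemes with Lipschitz coefficients on bounded time intervals, locally uniformly in the initial point. The vanishing position noise does not affect it.

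**Lemma A.1.** *Assume (H1) and $\sigma_l\to0$. The following hold uniformly in large $l$.*

1. *There is a norm $|\cdot|_*$ such that, for every $\lambda\in(0,1)$ and all large $N$, the function $\mathcal V=1+|\cdot|_*^N$ satisfies $K_l\mathcal V\le\lambda\mathcal V+C$ and $P_1\mathcal V\le\lambda\mathcal V+C$.*
2. *For each ball $\mathsf B$, we have $K_l(z,\mathsf E)\ge c\,\mathrm{Leb}(\mathsf E)^2$ for $z\in\mathsf B$ and Borel $\mathsf E\subset\mathsf B$. The same holds for $2^l-1$ Euler steps.*
3. *There is $\rho<1$ with $|K_l^j\varphi(z)-\pi_l(\varphi)|\le C\rho^j\mathcal V(z)\|\varphi\|$ for bounded $\varphi$.*

*Proof.* The linear part of the drift is stable and $\nabla W$ is bounded. The state at time one is therefore a linear image of $z$ plus a remainder whose moments are bounded uniformly in $z$ and $l$. In a suitable norm, the linear map has norm at most $\rho_0<1$. This gives part 1 once $2\rho_0^N\le\lambda$.

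For $W=0$, the endpoint is Gaussian. Its mean and covariance converge to those of the linear diffusion, whose covariance is non-singular, so its density is bounded below on $\mathsf B$. Removing $W$ shifts the velocity noise by a bounded predictable drift. The likelihood ratio of this shift has second moment at most $\exp(\|\nabla W\|^2/(2\kappa))$. Cauchy–Schwarz gives part 2.

For any Borel set, either it or its complement occupies half of $\mathsf B$. Part 2 thus yields $\|K_l(z,\cdot)-K_l(z',\cdot)\|_{\rm tv}\le1-c$ for $z,z'\in\mathsf B$. Harris' theorem states that a drift bound as in part 1, together with this bound on a sufficiently large sublevel set of $\mathcal V$, implies $\mathcal V$-uniform geometric ergodicity. Its constants depend only on those in the two bounds. See [12], whose proof uses minorization only through this pairwise overlap. Part 3 follows. ∎

In particular, all moments of the chains are bounded in time and level.

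Part 1 also gives a compact set $\mathsf K_*$ of pairs such that $\bar{\mathcal V}(z,\tilde z)=\mathcal V(z)+\mathcal V(\tilde z)$ has drift at most $-1+C\mathbf 1_{\mathsf K_*}$ under any coupling of $K_l$. If the one-step meeting probability is at least $q_l$ on $\mathsf K_*$, the expected number of visits to $\mathsf K_*$ before meeting is at most $1/q_l$. Therefore

$$
\mathbb E[\tau_l\mid\mathcal F_0]\le\bar{\mathcal V}(Z_0,\tilde Z_0)+C/q_l. \tag{5}
$$

For $\check K_l$ we have $q_l>0$, because $\varrho$ is bounded on $\mathsf K_*$ for fixed $l$. So $\mathbb E\tau_l<\infty$.

### A.2 From Negative Moments to the Lower Bounds

Call a potential on $\mathbb R^n$ of the form (H1) *$p$-repelling* at friction $\kappa$ if there is a closed cone $\mathcal C\subset\mathbb R^{2n}$ with the following properties. It has non-empty interior, it is preserved by $J_1$ and by all the matrices $A_j$ for large $l$, and for every compact $\mathsf K$,

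$$
\sup\big\{\mathbb E|J_t(z)u|^{-p}:z\in\mathsf K,\ u\in\mathcal C,\ |u|=1\big\}\longrightarrow0\qquad(t\to\infty). \tag{6}
$$

The use of negative moments to keep two trajectories apart goes back to Baxendale and Stroock [3].

**Lemma A.2.** *Consider a stochastic flow $Z_t$ whose derivative satisfies (6), $J_1\mathcal C\subset\mathcal C$ and $\|J_1^{-1}\|\le\Lambda$. Suppose $\mathcal V\ge1$ has compact sublevel sets and $\Lambda^pP_1\mathcal V\le\mathcal V/4+b$. Then, for some integer $T\ge1$, all $z$ and all non-zero $u\in\mathcal C$,*

$$
\mathbb E\big[\mathcal V(Z_T)|J_T(z)u|^{-p}\big]\le\tfrac14\mathcal V(z)|u|^{-p}. \tag{7}
$$

*Proof.* For $|u|=1$ and integer $t$, put $a_t=\mathbb E[\mathcal V(Z_t)|J_tu|^{-p}]$. Then $a_{t+1}\le a_t/4+b\,\mathbb E|J_tu|^{-p}$. So the supremum $\bar a_t$ of $a_t$ over $z\in\mathsf K=\{\mathcal V\le4b\}$ and unit $u\in\mathcal C$ tends to zero.

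Outside $\mathsf K$ we have $\Lambda^pP_1\mathcal V\le\mathcal V/2$. Decomposing at the first integer time in $\mathsf K$ gives, for all $z$,

$$
a_t\le\mathcal V(z)\Big(2^{-t}+\sum_{s=0}^t2^{-s}\bar a_{t-s}\Big).
$$

The bracket tends to zero. ∎

**Lemma A.3.** *Assume (H1) and (H3). Let $Z,\tilde Z$ solve (1) with the same Brownian motion from $z\ne\tilde z$. For any continuous $G$, the variable*

$$
\Xi=\sum_{j=1}^2\big(\varphi(X_j)-\varphi(\tilde X_j)\big)+G(Z_3,\tilde Z_3)
$$

*is not almost surely constant.*

*Proof.* The variable $\Xi$ is a continuous function of the driving path. If it is almost surely constant, it is constant over all continuous driving paths. Every $C^1$ path $X$ with initial data $z=(x,v)$ arises from such a path. The difference $y=\tilde X-X$ then solves

$$
y''+\kappa y'+Dy=\nabla W(X)-\nabla W(X+y), \tag{8}
$$

with non-zero initial data.

Take $X_t=x+tv+Mt^2w$, where $w$ is orthogonal to no non-zero frequency of $W$. The solutions $y$ are bounded in $C^2[0,3]$ uniformly in $M$. The right side of (8) is a finite sum of terms $e^{i\omega\cdot X_t}c_\omega(y_t)$ with $c_\omega$ continuous, and $e^{i\omega\cdot X_t}\to0$ weakly in $L^2[0,3]$ as $M\to\infty$. So $y$ converges uniformly to the solution of the homogeneous equation. Since $D\preceq I$, the zeros of a non-trivial component of that solution are at least $\pi$ apart. We can therefore fix $M$ and $j\in\{1,2\}$ with $y_j\ne0$.

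Now add to $X$ a smooth bump supported in $(j-s,j+s)$, of size at most $|h|$ and with value $h\in\mathbb R^d$ at time $j$. For $s<1$, this leaves $Z$ unchanged at the other integer times. By (8) and Gronwall's inequality, it changes $(y,y')$ by $O(s)$. Letting $s\to0$, constancy of $\Xi$ shows that $\varphi(X_j+h)-\varphi(X_j+h+y_j)$ does not depend on $h$. Since $\varphi$ is bounded, this constant is zero. Thus $y_j$ is a period, contradicting (H3). ∎

**Proposition A.1.** *Let $U$ satisfy (H1). Suppose it is a sum, over disjoint groups of coordinates, of $r$ copies of a potential that is $p$-repelling at friction $\kappa$, and possibly one further potential. Then $(U,\kappa)$ has obstruction exponent $rp/2$.*

*Proof.* **Step 1: one block.** On a repelling block, take $\mathcal V$ from Lemma A.1 with $\lambda=(2\Lambda)^{-p}/4$, and take $T$ from Lemma A.2.

Run the first Euler chain from $z$ for $T$ time units. For $s\in[1-\vartheta,1+\vartheta]^T$ with $\vartheta\le1/2$, let $u_T(s)$ be the difference obtained from $u$ when the scalars in (3) are replaced by $s_1,\dots,s_T$, with the matrices recomputed accordingly. It depends only on $u$, $s$ and the path of the first chain in this block. We claim that, for some fixed $\vartheta$ and $b$, all large $l$ and all non-zero $u\in\mathcal C$,

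$$
\mathbb E\Big[\mathcal V(Z_T)\sup_s|u_T(s)|^{-p}\Big]\le\tfrac12\mathcal V(z)|u|^{-p}+b. \tag{9}
$$

Since $|u_T(s)|\ge(2\Lambda)^{-T}|u|$, the left side is at most $(\mathcal V(z)/4+C)|u|^{-p}$. This proves (9) for $z$ outside a compact set. It also covers $z$ in that set when $|u|$ is bounded below.

For the remaining case, let $l\to\infty$ and $|u|,\vartheta\to0$. The Euler path converges to the diffusion, the two chains stay within $C|u|$ of each other, and $\nabla^2U$ is Lipschitz. Hence $\sup_s|u_T(s)-J_T(z)u|/|u|\to0$ in probability, uniformly on the compact set. The variables $\mathcal V(Z_T)$ are uniformly integrable, so (7) gives (9).

**Step 2: all blocks.** Choose a closed ball $\mathsf B_0\subset\mathbb R^{2d}$ whose points have all $r$ repelling components in $\mathcal C\setminus\{0\}$. By (H2) and Lemma A.1(2), with probability at least $c$ the initial pair lies in a fixed compact set and $u_0\in\mathsf B_0$. We condition on any such pair for the rest of the proof.

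Let $\beta=\inf\{j\ge1:|R_j-1|>\vartheta\}$, so that $\tau_l\ge\beta$. Using superscripts for blocks, put

$$
Q_j^i=\mathcal V(Z_j^i)|u_j^i|^{-p},\qquad
\Phi_j=\mathbf 1_{\{\beta>j\}}\prod_{i=1}^r(Q_j^i+M).
$$

Given $\mathcal F_j$, the future block paths of the first chain are independent. The suprema in (9) are therefore conditionally independent, although the blocks share the scalars $R_j$. Consequently,

$$
\mathbb E[\Phi_{j+T}\mid\mathcal F_j]\le\mathbf 1_{\{\beta>j\}}\prod_{i=1}^r(Q_j^i/2+b+M).
$$

Choose $M$ with $(1+b/M)^r\le5/4$. Each ratio $(Q/2+b+M)/(Q+M)$ is at most $1+b/M$, and it is at most $3/5$ when $Q$ is large. The last display is thus at most $\frac34\Phi_j+C$, and $\sup_j\mathbb E\Phi_{jT}<\infty$.

Before $\beta$, we have $\Phi_j\ge|u_j|^{-rp}$ and $|u_j|\ge|u_{j-1}|/(2\Lambda)$. It follows that

$$
\sup_j\mathbb E\big[|u_j|^{-rp};\ \beta>j\big]\le C. \tag{10}
$$

Set $a=rp/2$. By (4) and (10), $\mathbb P(\beta\le n)\le Cn\Delta_l^a$. We can thus choose $n_l=\lfloor c_1\Delta_l^{-a}\rfloor$ with $\mathbb P(\beta\le n_l)\le1/4$. This proves the first bound in (2).

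By (10) and the moment bounds, there is also a compact set $\mathsf K$ of pairs, disjoint from the diagonal and independent of $l$, such that

$$
\mathbb P\big((Z_j,\tilde Z_j)\in\mathsf K\big)\ge1/4\qquad(j\le n_l). \tag{11}
$$

**Step 3: the estimator.** Write $d_j=\varphi(X_j)-\varphi(\tilde X_j)$ and

$$
G_l(z,\tilde z)=\sum_{j\ge0}\big(K_l^j\varphi(z)-K_l^j\varphi(\tilde z)\big).
$$

By Lemma A.1(3), $|G_l|\le C\bar{\mathcal V}$. By the same bound and Euler convergence, $G_l$ converges locally uniformly to a continuous function $G$.

The sum $S=\sum_{j\ge0}d_j$ is integrable by (5), and $|\hat\pi_l-S|\le(2m+3)\|\varphi\|$. Consider the martingale

$$
\mathcal M_j=\mathbb E[S\mid\mathcal F_j]=\sum_{i<j}d_i+G_l(Z_j,\tilde Z_j).
$$

Given $(Z_j,\tilde Z_j)\in\mathsf K$, the conditional variance of $\mathcal M_{j+3}$ is at least $c$ for large $l$. Otherwise, take a convergent sequence of pairs in $\mathsf K$, with $l\to\infty$, along which it tends to zero. The maximal couplings alter the noise by $O(\sqrt{\Delta_l})$ in probability. So $d_{j+1}+d_{j+2}+G_l(Z_{j+3},\tilde Z_{j+3})$ converges in law to the variable $\Xi$ of Lemma A.3. Variance is lower semicontinuous under convergence in law, so $\Xi$ would be constant.

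Put $Y=\mathcal M_{n_l}-\mathcal M_0$. By (11) and orthogonality of increments, $\mathbb EY^2\ge cn_l$. The increments have bounded fourth moments, so Burkholder's inequality gives $\mathbb EY^4\le Cn_l^2$. By Hölder's inequality,

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge c\sqrt{n_l}.
$$

Finally, $\mathcal M_0$ is bounded and $\mathbb E|\hat\pi_l|\ge\mathbb E|\mathcal M_{n_l}|-C$. This proves the second bound in (2). ∎

### A.3 Low Friction

The next proof adapts two ideas: the link between instability and Fisher information in [4], and the compactness approach to enhanced dissipation in [9].

**Proposition A.2.** *For each $p\in(0,2)$ there is $c(p)>0$ such that $U(x)=x^2/2+\delta\cos x$ is $p$-repelling, with $\mathcal C=\mathbb R^2$, whenever $0<\delta\le1/2$ and $0<\kappa\le c(p)\delta$.*

*Proof.* In Steps 1–3, constants do not depend on $\delta$ or $\kappa$.

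**Step 1: an energy identity.** Let $f_t(z,u)=\mathbb E|J_t(z)u|^{-p}$, with $u=(u_x,u_v)$. On $|u|=1$ and bounded time intervals, $f$ is smooth, bounded above and below, and has bounded spatial derivatives. This follows from the deterministic bounds on the derivatives of the flow, and it justifies the integrations below.

The backward equation is $\partial_tf=\mathcal Af+\kappa\mathcal Sf$, where

$$
\mathcal S=\partial_v^2-v\partial_v,\qquad
\mathcal A=\mathcal A_\delta-\kappa u_v\partial_{u_v},\qquad
\mathcal A_\delta=v\partial_x-U'\partial_v+u_v\partial_{u_x}-U''u_x\partial_{u_v}.
$$

The function $h=f^{1/p}$ is homogeneous of degree $-1$ in $u$ and satisfies

$$
\partial_t(h^2)=\mathcal A(h^2)+\kappa\mathcal S(h^2)-\kappa(4-2p)(\partial_vh)^2.
$$

Let $\langle\cdot\rangle$ denote the average over $z\sim\pi$ and $u$ uniform on the unit circle. If $g$ is homogeneous of degree $-2$ and $\mathsf M$ is a $2\times2$ matrix, the divergence theorem on an annulus shows that $\mathsf Mu\cdot\nabla_ug+(\operatorname{tr}\mathsf M)g$ has zero circular average. Since the Hamiltonian flow preserves $\pi$, we get $\langle\mathcal Ag\rangle=\kappa\langle g\rangle$. Hence, for test functions $\psi$ homogeneous of degree zero,

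$$
\frac d{dt}\langle\psi h^2\rangle
=\big\langle h^2(\kappa\psi-\mathcal A\psi+\kappa\mathcal S\psi)\big\rangle-\kappa(4-2p)\big\langle\psi(\partial_vh)^2\big\rangle. \tag{12}
$$

Put $I_t=\langle(\partial_vh_t)^2\rangle/\langle h_t^2\rangle$. Taking $\psi=1$ gives $\frac d{dt}\log\langle h_t^2\rangle=\kappa(1-(4-2p)I_t)$. We will show that, if $\kappa/\delta$ is small enough, then

$$
\frac1T\int_0^TI_t\,dt>\frac1{2-p}\qquad\text{for all }T\ge1/\kappa. \tag{13}
$$

This implies $\langle h_T^2\rangle\le e^{-\kappa T}$ for those $T$.

**Step 2: a limiting measure.** Suppose (13) fails along a sequence $(\delta,\kappa,T)$ with $\kappa/\delta\to0$ and $\delta\to\delta_*\in[0,1/2]$. Define probability measures

$$
\nu(\psi)=\frac1T\int_0^T\frac{\langle\psi h_t^2\rangle}{\langle h_t^2\rangle}\,dt.
$$

Differentiate the ratio using (12), integrate over $[0,T]$, and use $1/T\le\kappa$. This gives the first bound below. Integration by parts in $v$ and Cauchy–Schwarz give the second:

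$$
|\nu(\mathcal A\psi)|\le C\kappa\big(\|\psi\|+\|\mathcal S\psi\|\big),\qquad
|\nu(\partial_v\psi-v\psi)|\le C\,\nu(\psi^2)^{1/2}. \tag{14}
$$

Taking $\psi=v$ in the second bound gives $\nu(v^2)\le C$. Taking $\psi=\tanh x\,\arctan v$ in the first then gives $\nu(|x|/(1+v^2))\le C$. The measures are thus tight. Pass to a weak limit $\nu_*$.

By (14), $|\nu_*(\partial_v\psi)|\le C\|\psi\|$ for $\psi\in C_c^\infty$. So translating $\nu_*$ by $s$ in the variable $v$ changes it by at most $C|s|$ in total variation. Averaging over small translations and applying Fubini's theorem, we obtain

$$
\nu_*(\mathsf E)=0\quad\text{for every Borel set $\mathsf E$ whose $v$-sections are countable.} \tag{15}
$$

**Step 3: shear.** Away from $z=0$, use the energy $E=v^2/2+U(x)-U(0)$ and the angle $\phi$ of the Hamiltonian flow, measured from $\{x=0,v>0\}$. Thus $\dot E=0$ and $\dot\phi=\Omega_\delta(E)$. These coordinates are smooth jointly in $(\delta,z)$. The frequency is analytic in $(\delta,E)\in(-1,1)\times(0,\infty)$, and $\Omega_0=1$. So $s_\delta(E)=\Omega_\delta'(E)/\delta$ extends analytically to $\delta=0$.

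The function $s_\delta$ is not identically zero for any $\delta\in[0,1/2]$. For $\delta>0$, this holds because $\Omega_\delta(0+)=\sqrt{1-\delta}$ and $\Omega_\delta(\infty)=1$. For $\delta=0$, let

$$
\bar c(E)=\frac1{2\pi}\int_0^{2\pi}\cos(\sqrt{2E}\sin t)\,dt=1-\frac E2+\frac{E^2}{16}-\cdots.
$$

The orbit of energy $E$ encloses area $2\pi\big(E-\delta(\bar c(E)-1)\big)+O(\delta^2)$, and the derivative of the area is the period. Hence $s_0=\bar c''\not\equiv0$.

The differentials $e=dE(u)=U'(x)u_x+vu_v$ and $g=d\phi(u)$ are linear coordinates for $u$. They satisfy

$$
\mathcal A_\delta E=0,\qquad\mathcal A_\delta e=0,\qquad\mathcal A_\delta g=\delta s_\delta(E)e.
$$

For $0\le\chi\in C_c^\infty(0,\infty)$ and $\zeta\in C_c^\infty(\mathbb R)$, take $\psi=s_\delta(E)\chi(E)\zeta(g/e)$, extended by zero where $e=0$. These functions are smooth, with a common compact support and derivatives bounded uniformly in $\delta$. By (14), $|\nu(\mathcal A_\delta\psi)|\le C\kappa$. Dividing by $\delta$ and passing to the limit gives

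$$
\nu_*\big(s_{\delta_*}(E)^2\chi(E)\,\zeta'(g/e)\,\mathbf 1_{\{e\ne0\}}\big)=0.
$$

The image of $s_{\delta_*}^2\chi\mathbf 1_{\{e\ne0\}}\nu_*$ under $g/e$ is thus a finite translation-invariant measure on $\mathbb R$, so it vanishes. Hence $\nu_*$ is carried by

$$
\{E=0\}\cup\{s_{\delta_*}(E)=0\}\cup\{e=0\}.
$$

By analyticity and (15), the first two sets are null. So is $\{e=0,u_v\ne0\}$. On the remaining set $U'(x)=0$, so $\nu_*$ is carried by $\{x=0\}$.

Finally, (14) gives $\nu_*(\mathcal A_{\delta_*}\psi)=0$ for $\psi=xv\chi_1(z)$ with $0\le\chi_1\in C_c^\infty$. This reads $\nu_*(v^2\chi_1)=0$. Thus $\nu_*$ is carried by $\{v=0\}$, contradicting (15). This proves (13).

**Step 4: pointwise decay.** Fix $\delta$ and $\kappa$, and write $u=(\cos\theta,\sin\theta)$. The backward equation becomes $(\kappa\partial_v^2+\mathcal X-\partial_t+q)f=0$, with $q$ smooth and

$$
\mathcal X=v\partial_x-(U'+\kappa v)\partial_v-\big(\sin^2\theta+U''\cos^2\theta+\kappa\sin\theta\cos\theta\big)\partial_\theta.
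$$

By Hörmander's theorem [14], this operator is hypoelliptic if $\partial_v$, $\mathcal X-\partial_t$ and their brackets span every tangent space.

We have $[\partial_v,\mathcal X]=\partial_x-\kappa\partial_v$. Bracketing $\mathcal X$ once and twice with $\partial_x$ gives, modulo $\partial_v$, the fields $-\delta\sin x\cos^2\theta\,\partial_\theta$ and $-\delta\cos x\cos^2\theta\,\partial_\theta$. A smooth combination of these is $\cos^2\theta\,\partial_\theta$. Where $\cos\theta=0$, its double bracket with $\mathcal X$ equals $2\partial_\theta$. The spanning condition follows.

All integrable solutions on a bounded open set are therefore continuous. By the closed graph theorem, their supremum on a compact subset is bounded by a constant times their $L^1$ norm. The equation is autonomous, so for compact $\mathsf K$,

$$
\sup_{z\in\mathsf K,\,|u|=1}f_t\le C\int_{t-1}^{t+1}\langle f_s\rangle\,ds\le C\int_{t-1}^{t+1}\langle h_s^2\rangle^{p/2}ds\longrightarrow0.
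$$

This is (6). ∎

### A.4 High Friction

Let $n\ge3$ and $0<p<n-2$. Choose $\varsigma>0$ with $(p+2)(1+4\varsigma^2)<n$. Choose $\lambda_i>0$ with $\sum_i\lambda_i^2=1$ and $\lambda_j\le\varsigma\lambda_i$ for $i<j$. Define

$$
U^\varepsilon(x)=\frac\mu2|x|^2+\varepsilon\prod_{i=1}^n\cos(\lambda_ix_i),\qquad\mu=\varepsilon^3.
$$

We first treat the overdamped equation $dX=-\nabla U^\varepsilon(X)dt+\sqrt2\,dB$, with derivative flow $J^\circ_t$, by the perturbed test function method [18].

**Lemma A.4.** *For all sufficiently small $\varepsilon>0$, the flow $J^\circ_t$ satisfies (6) with $\mathcal C=\mathbb R^n$.*

*Proof.* Constants in this proof do not depend on $\varepsilon$. Let $\omega$ range over the $2^n$ unit vectors $(\pm\lambda_1,\dots,\pm\lambda_n)$, and put $\mathcal D_\omega=(\omega\cdot u)(\omega\cdot\nabla_u)$. On functions homogeneous of degree $-p$ in $u$, the generator of $(X_t,J_t^\circ u)$ is $\mathcal L=\mathcal L_0+\varepsilon\mathcal L_1+p\mu$, where

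$$
\mathcal L_0=\sum_i\partial_{x_i}^2-\mu x\cdot\nabla_x,\qquad
\mathcal L_1=2^{-n}\sum_\omega e^{i\omega\cdot x}(\mathcal D_\omega-i\omega\cdot\nabla_x).
$$

Set $y_i=u_i/\lambda_i$ and define the real functions

$$
f_0=|y|^{-p},\qquad f_1=2^{-n}\sum_\omega\frac{e^{i\omega\cdot x}}{1+i\mu\,\omega\cdot x}\,\mathcal D_\omega f_0.
$$

Since $\mathcal L_0e^{i\omega\cdot x}=-(1+i\mu\,\omega\cdot x)e^{i\omega\cdot x}$, differentiation gives, uniformly in $x$,

$$
\mathcal L_0f_1=-\mathcal L_1f_0+O(\mu)f_0,
$$

$$
\mathcal L_1f_1=4^{-n}\sum_{\omega,\omega'}e^{i(\omega+\omega')\cdot x}(\mathcal D_\omega+\omega\cdot\omega')\mathcal D_{\omega'}f_0+O(\mu+\mu|x|)f_0.
$$

Write the double sum as $g_0(u)+\sum_{q\ne0}e^{iq\cdot x}g_q(u)$. The constant term comes from $\omega'=-\omega$, and $(\mathcal D_\omega-1)\mathcal D_\omega=(\omega\cdot u)^2(\omega\cdot\nabla_u)^2$. With $b_i=\lambda_i^2y_i$ and $\xi$ uniform on $\{\pm1\}^n$, this yields

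$$
g_0=2^{-n}p|y|^{-p-4}\,\mathbb E\Big[(\xi\cdot b)^2\big((p+2)(\xi\cdot y)^2-n|y|^2\big)\Big].
$$

We have $\mathbb E(\xi\cdot b)^2=|b|^2$, and the separation of the frequencies gives

$$
\mathbb E\big[(\xi\cdot b)^2(\xi\cdot y)^2\big]
=|b|^2|y|^2+4\sum_{i<j}\frac{\lambda_j^2}{\lambda_i^2}b_i^2y_j^2
\le(1+4\varsigma^2)|b|^2|y|^2.
$$

Hence $g_0\le-2c_0f_0$ for some $c_0>0$.

Let $f_2=\sum_{q\ne0}|q|^{-2}e^{iq\cdot x}g_q$, so that $\mathcal L_0f_2$ cancels the oscillating terms up to $O(\mu|x|)f_0$. For small $\varepsilon$, the function $f=f_0+\varepsilon f_1+\varepsilon^2f_2$ satisfies $f_0/2\le f\le2f_0$, $|\nabla_xf|\le C\varepsilon f_0$ and

$$
\mathcal Lf\le\big(-2c_0\varepsilon^2+C\varepsilon^3+C\varepsilon^2\mu|x|\big)f_0.
$$

To control large $x$, put $\Psi=\exp\sqrt{1+\mu|x|^2}$. Then $|\nabla\Psi|\le\varepsilon^{3/2}\Psi$ and $\mathcal L\Psi\le(C\varepsilon^{5/2}-\varepsilon^{3/2}\mu|x|)\Psi$. Therefore, for small $\varepsilon$,

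$$
\mathcal L(\Psi f)\le\Big(-2c_0\varepsilon^2+C\varepsilon^{5/2}+\mu|x|\big(C\varepsilon^2-\tfrac12\varepsilon^{3/2}\big)\Big)\Psi f_0\le-\tfrac12c_0\varepsilon^2\,\Psi f.
$$

Itô's formula and Fatou's lemma give $\mathbb E|J_t^\circ(x)u|^{-p}\le C\Psi(x)e^{-c_0\varepsilon^2t/2}|u|^{-p}$. ∎

**Proposition A.3.** *For $\varepsilon$ as in Lemma A.4, there is $\kappa_0$ such that, for every $\ell\in(0,1]$, the potential $x\mapsto U^\varepsilon(\ell x)$ is $p$-repelling at all frictions $\kappa\ge\ell\kappa_0$.*

*Proof.* First let $\ell=1$. In the time $s=t/\kappa$ and the variables $Y=X+V/\kappa$, $w=V/\kappa$, equation (1) becomes

$$
dY=-\nabla U^\varepsilon(Y-w)\,ds+\sqrt2\,dB_s,\qquad dw=-\kappa^2w\,ds+dY.
$$

For $\kappa^2\ge2\mu$, the linear part of this drift contracts the Euclidean norm of $(Y,w)$ at rate $\mu$. So $|(Y_s,w_s)|$ is at most $e^{-\mu s}|(Y_0,w_0)|$ plus a remainder whose moments are bounded uniformly in $\kappa$, $s$ and the initial point.

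The derivative flow solves

$$
u_Y'=-H(u_Y-u_w),\qquad u_w'=-\kappa^2u_w+u_Y',\qquad\|H\|\le M:=\|\nabla^2U^\varepsilon\|.
$$

The ratio $\chi=|u_w|/|u_Y|$ satisfies $\chi'\le-\kappa^2\chi+M(1+\chi)^2$. If $\kappa^2\ge16M$ and $\chi(0)\le1$, then

$$
\chi(s)\le e^{-\kappa^2s}+(1-e^{-\kappa^2s})\frac{4M}{\kappa^2}. \tag{16}
$$

Thus the cone $\mathcal C=\{|u_w|\le|u_Y|\}$ is mapped strictly inside itself at each positive time, uniformly over paths $H$ of norm at most $M$. Each Euler product $A_j$ is within $O(\Delta_l)$ of such a solution map with piecewise constant $H$. It therefore preserves $\mathcal C$ for large $l$. Within the cone, $\big|\frac d{ds}\log|u_Y|\big|\le2M$.

Take $N$ so large that $\mu N\ge2pM+2$ and that Lemma A.2 applies to the overdamped flow with weight $1+|x|^N$. Let $T$ be the time it provides, and put $\mathcal W=1+|(Y,w)|^N$. We claim that for all large $\kappa$, all initial points and all non-zero $u\in\mathcal C$,

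$$
\mathbb E\big[\mathcal W(Y_T,w_T)|u_Y(T)|^{-p}\big]\le\tfrac12\mathcal W(Y_0,w_0)|u_Y(0)|^{-p}. \tag{17}
$$

Outside a compact set independent of $\kappa$, this follows from the moment bound, since $e^{(2pM-\mu N)T}<1/4$.

On that compact set, $\mathbb E|w_s|\le Ce^{-\kappa^2s}+C/\kappa$. Let $\kappa\to\infty$. By Gronwall's inequality and (16), $Y$ converges to the overdamped solution on $[0,T]$, $w_T\to0$, and $u_Y(T)\to J_T^\circ(Y_0)u_Y(0)$. The convergence is in probability, uniformly on the compact set and over $u\in\mathcal C$ with $|u_Y(0)|=1$. Uniform integrability and (7) now give (17).

Iterating (17) proves (6). For general $\ell$, the change of variables $(x,t)\mapsto(\ell x,\ell t)$ gives the dynamics for $U^\varepsilon$ at friction $\kappa/\ell$. The Euler products still preserve the corresponding cone, because (16) is strict at every positive time. ∎

### A.5 Proofs of the Main Results

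*Proof of Theorem 3.2.* Apply Proposition A.2 with $p=2\gamma$, and then Proposition A.1 with $r=d$. ∎

*Proof of Theorem 3.1.* Let $r=\lfloor d/3\rfloor$ and $n=d-r$. Then $n\ge3$, $2a/r<2$ and $2a<n-2$. Set $\delta=\min\{1/2,\eta/(2r)\}$ and $\kappa_1=c(2a/r)\delta$, with $c(\cdot)$ from Proposition A.2.

Construct $U^\varepsilon$ on $\mathbb R^n$ for $p=2a$, with $\varepsilon\le\min\{1,\eta/2\}$. Choose $\ell\le1$ with $\ell\kappa_0\le\kappa_1$, and define

$$
U(x)=\sum_{i=1}^r\Big(\frac{x_i^2}2+\delta\cos x_i\Big)+U^\varepsilon(\ell x_{r+1},\dots,\ell x_d).
$$

This potential satisfies (H1) with $\|W\|\le\eta$. For $\kappa\le\kappa_1$, each of the first $r$ coordinates is $(2a/r)$-repelling. For $\kappa\ge\kappa_1$, the last block is $2a$-repelling. In both cases Proposition A.1 gives the exponent $a$. ∎

*Proof of Proposition 3.1.* For part 1, start from a pair in $\mathsf K_*$. Tile a box of volume comparable to one by translates of $S_l[0,1)^{2d}$. Each cell has volume $q\asymp(\sigma_l\Delta_l)^d$.

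Consider either chain just before its last Euler step. Let $\mathsf E$ be the union of the cells of probability less than $c_2q$. Lemma A.1(2) gives $c\,\mathrm{Leb}(\mathsf E)^2\le c_2\mathrm{Leb}(\mathsf E)$. For small $c_2$, at most a third of the cells therefore lie in $\mathsf E$. So at least a third have probability at least $c_2q$ for both chains. By independence, the chains occupy the same cell with probability at least $cq$.

On this event $\varrho\le C$, because $\sigma_l\ge\Delta_l$. The meeting probability is thus at least $cq$, and (5) finishes the proof.

For part 2, consider in each coordinate the positive definite form $Q=u_v^2+\kappa u_xu_v+(1+\kappa^2/2)u_x^2$. Along $u_x'=u_v$, $u_v'=-Hu_x-\kappa u_v$,

$$
Q'=-\kappa u_v^2-\kappa Hu_x^2+2(1-H)u_xu_v.
$$

For $|H-1|\le\delta\le1/2$ and $\kappa\ge2\delta$, we have $\kappa^2H>(1-H)^2$. Hence $Q'$ is uniformly negative definite, and for large $l$ all the matrices $A_j$ contract one fixed norm by a fixed factor.

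Since $R_j$ is non-negative with conditional mean one, (3) gives $\mathbb E|u_j|\le C\rho^j$ for some $\rho<1$. This bounds $\mathbb E|\hat\pi_l|$ for bounded Lipschitz $\varphi$. The maximal coupling fails with probability at most $\varrho$, so

$$
\mathbb P(\tau_l>j+1)\le\alpha\,\mathbb P(\tau_l>j)+\frac{C\rho^j}{\sigma_l\sqrt{\Delta_l}}.
$$

Thus $\mathbb P(\tau_l>j)\le1\wedge C\rho_1^j/(\sigma_l\sqrt{\Delta_l})$ for some $\rho_1<1$. Summing over $j$ proves the claim. ∎
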